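# Matching lower and upper FDR bounds for a weighted FDR procedure under weak equicorrelation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the worst-case false discovery rate (FDR) of the weighted, grouped procedure GBH1, which includes Storey's procedure, for one-sided tests of $m$ equicorrelated means. For normal variables, a fixed nominal level $\alpha$ and a fixed tuning parameter, its excess over $\alpha$ is asymptotic to an explicit multiple of $\min\{\rho\sqrt{2\log m},\ \log(1/\alpha)\sqrt{\rho/\log(1/\rho)}\}$ as the correlation $\rho\downarrow0$, uniformly in $m\ge1/\rho$. For location-shift families whose common and individual errors share a symmetric, positive density, no uniform bound $C\alpha$ exists when $\rho>1/5$. The value $1/5$ is sharp, and for log-concave densities we find the smallest $C$ exactly.

*Keywords*: Exchangeability; false discovery rate; location-shift family; lower bound; Storey's procedure

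## 1 Introduction

The "BH" procedure of Benjamini and Hochberg (1995) controls the false discovery rate (FDR) for one-sided tests of positively equicorrelated normal means (Benjamini and Yekutieli, 2001). Its data-adaptive versions, such as the procedure of Storey et al. (2004) and the grouped procedure "GBH1" that originates with Nandi and Sarkar (2018), were designed for independent p-values. Simulations suggest that adaptive procedures tolerate some positive correlation $\rho$, especially when the tuning parameter $\lambda$ equals the nominal level $\alpha$ (Benjamini et al., 2006; Blanchard and Roquain, 2009).

To explain this, Zhang and Chen (2019) stated an FDR bound $C(\lambda,\rho)\alpha$ for GBH1, for $\rho<0.34$ and $\lambda\le1/2$, that is uniform in the groups and the means. Their bound stays above $2\alpha$ as $\rho\downarrow0$, although the FDR is at most $\alpha$ at $\rho=0$. They suggested that it might still be the best uniform bound, and that their method carries over to location-shift families.

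The closest sharp results we know of concern the non-adaptive BH procedure. Finner et al. (2007) derived its limiting FDR under exchangeability. Lei (2026) and Wei (2026) found its worst-case FDR in normal factor models as $\alpha\downarrow0$. Sun (2026) expanded its limiting two-sided FDR under weak correlation when the rejection threshold stays away from zero. These results do not treat estimated weights, and the least favourable thresholds below tend to zero.

This note determines how far the bound of Zhang and Chen can be improved in two directions. First, for normal variables and fixed $\alpha$ and $\lambda$, we find the worst-case excess FDR as $\rho\downarrow0$, with its exact constant and its dependence on the number $m\ge1/\rho$ of hypotheses. The excess tends to zero but is positive for every small $\rho$, even when $\lambda=\alpha$. Second, among symmetric, positive error densities, a uniform bound $C\alpha$ is impossible beyond $\rho=1/5$, and for log-concave ones we identify the best $C$. This constant is infinite for normal errors, so the bound stated by Zhang and Chen cannot hold at all levels $\alpha$.

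We follow Zhang and Chen in conditioning on the common factor and working with the conditional null distribution. Discarding extreme factor values is a device used by Wei (2026), and infinitely strong signals are used by Finner et al. (2007). The main new steps are a change of measure that preserves positive dependence (Lemma 1) and a finite-sample expansion of the conditional FDR (Lemma 2).

Section 2 gives the model and the results, and Sections 3 and 4 contain the proofs.

## 2 Model and main results

Let $X_0,X_1,\ldots,X_m$ be i.i.d. with a symmetric, everywhere positive density $f$ that has finite variance and survival function $S$. For $\rho\in(0,1)$, put
$$Y_i=\mu_i+\sqrt{1-\rho}\,X_i+\sqrt\rho\,X_0,\qquad \sigma=\sqrt{\rho/(1-\rho)}.$$
We test $H_i:\mu_i=0$ against $\mu_i>0$. The p-value $p_i$ is the marginal null survival function evaluated at $Y_i$. For $\alpha,\lambda\in(0,1)$, we take GBH1 in the form given by Zhang and Chen:

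- **Groups**: $G_1,\ldots,G_g$ are non-empty sets of sizes $n_1,\ldots,n_g$ that partition $\{1,\ldots,m\}$.
- **Weights**: $w_j=g(N_j+1)/\{m(1-\lambda)\}$, where $N_j=\#\{i\in G_j:p_i>\lambda\}$.
- **Rejections**: BH is run at level $\alpha$ on the $m$ values $w_jp_i$, $i\in G_j$.

For $g=1$ this is Storey's procedure. Let $B_m(\lambda,\rho,\alpha)$ be the supremum of the FDR over all partitions and all $\mu\in[0,\infty)^m$, and put
$$B^*(\lambda,\rho,\alpha)=\sup_mB_m(\lambda,\rho,\alpha),\qquad C^*(\lambda,\rho)=\sup_{0<\alpha<1}B^*(\lambda,\rho,\alpha)/\alpha.$$
Thus $B^*$ is the best uniform bound, and $C^*\alpha$ is the best one that is linear in $\alpha$. Write $\phi$, $\Phi$ and $\bar\Phi$ for the standard normal density, CDF and survival function.

**Theorem 1.** *Let $f=\phi$, fix $\alpha,\lambda\in(0,1)$, and put $\kappa=\phi(\Phi^{-1}(\lambda))/(1-\lambda)$. As $\rho\downarrow0$, uniformly in $m\ge1/\rho$,*
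$$B_m(\lambda,\rho,\alpha)=\alpha+(1+o(1))\,\alpha\kappa\,\min\left\{\rho\sqrt{2\log m},\ \log(1/\alpha)\sqrt{\frac{\rho}{\log(1/\rho)}}\right\}.$$
*The lower bound needs only one group. Moreover,*
$$B^*(\lambda,\rho,\alpha)=\alpha+(1+o(1))\,\alpha\kappa\log(1/\alpha)\sqrt{\frac{\rho}{\log(1/\rho)}}.$$

So the factor $2$ near independence can be removed, but the bound cannot be lowered to $\alpha$, or even to $\alpha+O(\rho)$. For every sufficiently small $\rho$ and every $m\ge1/\rho$, some vector of means makes Storey's procedure anti-conservative. The tuning parameter enters the leading term only through $\kappa$, which is about $0.80$ for $\lambda=0.5$ and $0.11$ for $\lambda=0.05$. This quantifies the advantage of $\lambda=\alpha$ seen in simulations.

The two terms in the minimum have a simple interpretation. A null statistic near $z$ moves the conditional mean of $X_0$ to $\theta=\sqrt\rho\,z$, which shrinks the weight by a fraction $\kappa\sqrt\rho\,\theta$. Rejection thresholds cannot be much smaller than $1/m$, and this limits $z$ to $\sqrt{2\log m}$. Also, the conditional FDR is roughly $\alpha e^{\theta X_0}$ and is capped at $1$. The cap costs more than is gained once it binds for $X_0$ below $\sqrt{\log(1/\rho)}$.

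For general $f$, let $W(x)=(1-\lambda)/\Pr(p_i>\lambda\mid X_0=x)$, where $H_i$ is true.

**Theorem 2.** *Let $f$ be symmetric and positive, as above, and let $\lambda\in(0,1)$.*

*(i) If $\rho>1/5$, then $C^*(\lambda,\rho)=\infty$.*

*(ii) Let $f$ be log-concave and $\eta=\lim_{x\to\infty}f(x)/S(x)\in(0,\infty]$. Then $C^*(\lambda,\rho)<\infty$ if and only if $\eta<\infty$ and $\rho<1/5$. In that case*
$$C^*(\lambda,\rho)=\lim_{\alpha\downarrow0}\frac{B^*(\lambda,\rho,\alpha)}{\alpha}=\frac{E[e^{\eta\sigma X_0}W(X_0)]}{E[e^{\eta\sigma X_0}]}.$$

*(iii) Let $f(x)\propto e^{-|x|^\gamma}$ with $0<\gamma\le1$, and put $\rho_\gamma=1/(1+4^{1/\gamma})$. Then $C^*(\lambda,\rho)$ is finite for $\rho<\rho_\gamma$ and infinite for $\rho>\rho_\gamma$.*

The critical correlation is thus not monotone in the tail weight. It rises to $1/5$ at the Laplace density, and by (ii) it is $0$ for every $\gamma>1$. We do not settle the boundary cases for densities that are not log-concave.

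For logistic errors, $\eta=1$ and $Ee^{uX_0}=\pi u/\sin(\pi u)$ for $|u|<1$. When $\lambda=1/2$, we have $W(x)=(1+e^{\sigma x})/2$, and hence
$$C^*(1/2,\rho)=\tfrac12\left\{1+\sec\left(\pi\sqrt{\rho/(1-\rho)}\right)\right\},\qquad\rho<1/5.$$
At $\rho=0.1$, for example, the FDR never exceeds $3\alpha/2$, and $3/2$ cannot be reduced.

For normal errors $\eta=\infty$, so (ii) contradicts Theorem 1 of Zhang and Chen for small $\alpha$. The source of the conflict is their Lemma 1. At $x=0$ it reads $\Phi(b)=1/2+b\,\phi(b/(a+1))$ with $a=(1-\rho)^{-1/2}$, which fails for large $b$. We do not use that lemma.

## 3 Proof of Theorem 1

We give the main argument first and prove its two lemmas in Sections 3.1 and 3.2. The following notation applies to every $f$.

Let $V$ and $R$ be the numbers of false and of all rejections, with $V/R=0$ if $R=0$. GBH1 rejects $H_i$, $i\in G_j$, exactly when
$$p_i\le T_j=\frac{\alpha(1-\lambda)R}{g(N_j+1)}.\tag{1}$$
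Both $R$ and $T_j$ are non-increasing in each p-value. Any p-value in $G_j$ that is at most $t_j=\alpha(1-\lambda)/\{g(n_j+1)\}$ is rejected. If it is also below $\lambda$, replacing it by $0$ changes no decision. Letting means tend to infinity, we may therefore set false null p-values to $0$ when bounding $B_m$ from below.

Let $Y$ be a null statistic, $z_t$ its upper $t$-quantile, and $y_t=z_t/\sqrt{1-\rho}$. Given $X_0=x$, a null p-value has CDF $F_x(t)=S(y_t-\sigma x)$, with $F_x(t)=1$ for $t\ge1$. Put $r_t(x)=F_x(t)/t$. For $t\le1$, let $E_t$ denote expectation given $Y\ge z_t$, so that $E_t\,v(X_0)=E[v(X_0)r_t(X_0)]$. By symmetry, $W(x)=(1-\lambda)/S(\sigma x-y_\lambda)$, which increases to infinity.

Now let $f=\phi$, $\ell=\log(1/\rho)$ and $L=\log(1/\alpha)$, and let $\rho$ be small. Implied constants depend only on $\alpha$, $\lambda$ and the number $\epsilon$ introduced below. We can write $X_0=\sqrt\rho\,Y+\sqrt{1-\rho}\,Z$, with $Z$ standard normal and independent of $Y$. The function $u\mapsto(1-\lambda)/\Phi(z_\lambda-u)$ has value $1$ and slope $\kappa$ at $0$, and a bounded second derivative on $(-\infty,1]$. Hence
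$$W(x)=1+\kappa\sqrt\rho\,x+O(\rho(1+x^2))\qquad\text{for all }x\le2\sqrt\ell.\tag{2}$$
Since $V/R\le1$, Lemma 1 gives, for every $a$,
$$\mathrm{FDR}\le\bar\Phi(a)+\frac\alpha g\sum_{j=1}^g\sup_{t_j\le t\le1}J_a(t),\qquad J_a(t)=E_t[W(X_0)\mathbf 1\{X_0\le a\}].\tag{3}$$

*First upper bound.* Take $a=\sqrt{2\ell}$, so that $\bar\Phi(a)\le\rho$. Jensen's inequality gives $e^{uE_tY}\le e^{u^2/2}/t$ for $u>0$, whence $E_tY\le\sqrt{2\log(1/t)}$. Conditioning on $Y\ge z_t$ makes $Y$ and $X_0$ stochastically larger, so their negative parts satisfy $E_tY^-\le1$ and $E_t(X_0^-)^2\le1$.

On $\{X_0\le a\}$ we have $X_0^+\le|Z|+\min(a,\sqrt\rho\,Y^+)$, and thus $(X_0^+)^2\le2Z^2+2a\sqrt\rho\,Y^+$. Since $1+\kappa\sqrt\rho\,x>0$ for $x>a$, (2) yields
$$J_a(t)\le1+\kappa\rho E_tY+O(\rho+a\rho^{3/2}E_tY^+)\le1+(\kappa+o(1))\rho\sqrt{2\log(1/t)}+O(\rho).$$
The average of the $1/t_j$ is at most $2m/\{\alpha(1-\lambda)\}$, and $\sqrt{\log(\cdot)}$ is concave on $[1,\infty)$. So (3) gives, for $m\ge1/\rho$,
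$$B_m\le\alpha+(1+o(1))\alpha\kappa\rho\sqrt{2\log m}.\tag{4}$$

*Second upper bound.* Define $a>b>0$ by $\phi(b)=\kappa\sqrt{\rho(1-\rho)}$ and $\phi(a)=\alpha\phi(b)$. Then $a\sim b\sim\sqrt\ell$ and $a-b=2L/(a+b)$. The remainder in (2) contributes $O(\rho\ell)$ to $J_a(t)$. With $u=(a-\sqrt\rho\,Y)/\sqrt{1-\rho}$,
$$E[(1+\kappa\sqrt\rho X_0)\mathbf 1\{X_0\le a\}\mid Y]\le1+\kappa\rho Y-\bar\Phi(u)=1+\kappa\sqrt\rho\,a-\phi(b)u-\bar\Phi(u).$$
On $u\ge0$ the right side is concave, with its maximum at $u=b$. For $u<0$ the left side is at most $(1+\kappa\sqrt\rho\,a)/2$, which is below that maximum. Therefore
$$J_a(t)\le1+\phi(b)(a-b)-\bar\Phi(b)+O(\rho\ell).$$
Since $\bar\Phi/\phi$ decreases, $\bar\Phi(a)\le\alpha\bar\Phi(b)$. Thus (3) gives, for all $m$,
$$B_m\le\alpha+\alpha\phi(b)(a-b)+O(\rho\ell)=\alpha+(1+o(1))\alpha\kappa L\sqrt{\rho/\ell}.\tag{5}$$

*Lower bound.* Fix $\epsilon\in(0,1)$, let $m\ge1/\rho$, and set
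$$\begin{gathered}z=(1-\epsilon)\min\{\sqrt{2\log m},\,L/\sqrt{\rho\ell}\},\qquad\theta=\sqrt\rho\,z,\qquad s=\bar\Phi(z),\\ a=\min\{\sqrt{3\ell},\,(1-\epsilon/2)L/\theta\},\qquad k=\lceil ms\rceil.\end{gathered}\tag{6}$$
Uniformly in $m$, we have $z\to\infty$, $\theta\to0$ and $k/m\to0$. Also $k\ge m^\epsilon$ for small $\rho$.

Take one group with $k$ zero p-values and $m-k$ true nulls. Integrate the expansion in Lemma 2 against $\phi$ over $[-a,a]$. Its linear term vanishes by symmetry, leaving
$$B_m\ge\alpha E_s[W(X_0)\mathbf 1\{|X_0|\le a\}]-O(\rho).$$
Here $E_sX_0\ge\theta$ and $E_sX_0^2=O(1)$. With $P_a=\Pr(|X_0|>a\mid Y\ge z)$, (2) and the Cauchy–Schwarz inequality give
$$B_m\ge\alpha+\alpha\kappa\rho z-O(P_a+\sqrt{\rho P_a}+\rho).$$

It remains to show $P_a=o(\rho z)$. Splitting according to whether $\sqrt\rho\,Y\le1$ gives
$$P_a\le2\bar\Phi(a-1)+\bar\Phi(\rho^{-1/2})/\bar\Phi(z)\le2\bar\Phi(a-1)+e^{-(1-\theta^2)/(2\rho)}.$$
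If $a=\sqrt{3\ell}$, this is $O(\rho)$. Otherwise $\theta\ge L/(2\sqrt{3\ell})$, so $\rho z$ is at least a constant times $\sqrt{\rho/\ell}$. In that case $\theta\le(1-\epsilon)L/\sqrt\ell$ gives $a\ge(1+\epsilon/2)\sqrt\ell$, and so $P_a=O(\rho^{(1+\epsilon)/2})$.

In both cases $B_m\ge\alpha+(1-o(1))\alpha\kappa\rho z$. As $\epsilon$ is arbitrary, this matches (4) and (5). The formula for $B^*$ follows from (5) and the lower bound with $m$ large. ∎

### 3.1 Bounding the conditional FDR from above

**Lemma 1.** *For every $f$ of Section 2, $\mathrm{FDR}\le\alpha E[W(X_0)\sup_{0<t\le1}r_t(X_0)]$. If $f$ is log-concave, then for every bounded measurable $v\ge0$,*
$$E[v(X_0)V/R]\le\frac\alpha g\sum_{j=1}^g\sup_{t_j\le t\le1}E_t[v(X_0)W(X_0)].$$

The first inequality is the conditioning argument of Zhang and Chen. The second moves the supremum outside the expectation, which is what the sharp constants require.

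*Proof.* Fix a true null $i\in G_j$, and let $\mathbf p_{-i}$ be the other p-values. Put
$$\tau=\sup\{u\in[0,1]:u\le T_j(u,\mathbf p_{-i})\}.$$
Then $\tau\ge t_j$, and $\tau$ is non-increasing in $\mathbf p_{-i}$. Rejection of $H_i$ implies $p_i\le\tau$. By monotonicity, $p_i<\tau$ implies $T_j\ge\tau$, and $p_i=\tau$ has probability zero.

Let $G_j$ contain $n$ true nulls, and let $N$ count those other than $i$ whose p-values exceed $\lambda$. By (1), almost surely,
$$\frac{\mathbf 1\{H_i\text{ is rejected}\}}{R}\le\frac{\alpha(1-\lambda)}{g}\,\frac{\mathbf 1\{p_i\le\tau\}}{(N+1)\tau}.\tag{7}$$
Given $X_0=x$, the variable $N$ is binomial, so
$$E\left[\frac{n(1-\lambda)}{N+1}\,\Big|\,X_0=x\right]=W(x)\{1-F_x(\lambda)^n\}\le W(x).\tag{8}$$
Conditioning (7) on $(X_0,\mathbf p_{-i})$, applying (8) and summing over $i$ proves the first claim.

For the second claim, let $c_0=E[v(X_0)/(N+1)]$, which we may assume is positive. Let $Q$ be the probability measure with density $v(X_0)/\{c_0(N+1)\}$. Under $Q$ and given $X_0=x$, the p-value $p_i$ still has CDF $F_x$ and is independent of $\mathbf p_{-i}$.

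We check that under $Q$, the conditional law of $\mathbf p_{-i}$ decreases stochastically in $x$. Only the other $n-1$ true nulls of $G_j$ are reweighted. The remaining p-values are conditionally independent of them and decrease stochastically in $x$. The reweighted block can be generated in three stages:

1. Draw $N$ with probabilities proportional to $\binom{n-1}{N}(N+1)^{-1}\{1/F_x(\lambda)-1\}^N$.
2. Choose a uniformly random subset of size $N$.
3. Draw independently from $F_x$ conditioned on $(\lambda,1]$ on that subset, and from $F_x$ conditioned on $[0,\lambda]$ off it.

The law in stage 1 has a monotone likelihood ratio and decreases stochastically in $x$. So do the two laws in stage 3, because $f$ is log-concave. Coupling with nested subsets proves the assertion.

It follows that $Q(\tau<u\mid X_0=x)$ is non-increasing in $x$. Log-concavity of $S$ makes $F_x(t)/F_x(t')$ non-decreasing in $x$ for $t<t'$. So the $Q$-law of $X_0$ given $p_i\le t$ decreases stochastically in $t$. Consequently, $Q(\tau<u\mid p_i\le t)$ is non-decreasing in $t$.

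We now use Lemma 3.2(ii) of Blanchard and Roquain (2008). It states that $E[\mathbf 1\{U\le U'\}/U']\le1$ whenever $U$ is uniform on $[0,1]$, $U'>0$, and $\Pr(U'<u\mid U\le t)$ is non-decreasing in $t$ for each $u$. The $Q$-CDF $K$ of $p_i$ is continuous and strictly increasing on $[0,1]$, so we may take $U=K(p_i)$ and $U'=K(\tau)$. Together with (8), this gives
$$E\left[\frac{v(X_0)\mathbf 1\{p_i\le\tau\}}{(N+1)\tau}\right]\le\sup_{t_j\le t\le1}\frac{c_0K(t)}{t}\le\sup_{t_j\le t\le1}\frac{E_t[v(X_0)W(X_0)]}{n(1-\lambda)}.$$
Combine this with (7) and sum over the true nulls. ∎

### 3.2 Expanding the conditional FDR under sparse, strong signals

**Lemma 2.** *Let $f=\phi$ and $m\ge1/\rho$, and use the quantities in (6). Let $D_k(x)=E(V/R\mid X_0=x)$ for one group with $k$ zero p-values and $m-k$ true nulls. For small $\rho$, there is a number $\beta$, not depending on $x$, such that*
$$D_k(x)=\alpha W(x)r_s(x)+\beta x+O(\rho(1+x^2))$$
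*uniformly in $m$ and $|x|\le a$.*

*Proof.* Throughout, $|x|\le a$, and $t\asymp s$ means that $t/s$ lies between two positive constants.

*Step 1: the ratio $r_t$.* The normal hazard rate $h=\phi/\bar\Phi$ is increasing, has bounded first and second derivatives, and satisfies $h(y)\sim y$ as $y\to\infty$. We have $\log r_t(x)=\chi(z_t)$, where
$$\chi(y)=\int_{y'}^yh(u)\,du,\qquad y'=\frac{y-\sqrt\rho\,x}{\sqrt{1-\rho}}.$$
Since $dz_t/d\log t=-1/h(z_t)$, the relation $t\asymp s$ implies $z_t=z+O(1/z)$. For $y=z+O(1/z)$ we have $y-y'=\sqrt\rho\,x+O(\rho z)$. Thus $\chi(y)=O(\theta|x|+\theta^2)=O(1)$, and
$$\chi'(y)=h(y)-h(y')/\sqrt{1-\rho}=\sqrt\rho\,xh'(y)+O(\rho z+\rho x^2).$$
Put $\psi(t)=h(z_t)-h(z)$. For $t,t'\asymp s$ we obtain
$$r_t(x)=1+O(\theta(1+|x|)),\qquad\psi(t)-\psi(t')=O(|\log(t/t')|/z).\tag{9}$$
In particular, $r_t(x)=O(1)$ and $\psi(t)=O(1/z)$. Integrating $\chi'$ from $z$ to $z_t$ gives
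$$r_t(x)=r_s(x)\{1+\sqrt\rho\,x\psi(t)\}+O(\rho(1+x^2)).\tag{10}$$

For $s\le t\le1/2$, we have $\log r_t(a)\le\sigma ah(z)=(1+o(1))\theta a$. For $t>1/2$, we have $r_t(a)\le1+o(1)$, because $\sqrt\rho\,a\to0$. Hence
$$\sup_{t\ge s}\alpha r_t(a)\le\alpha^{\epsilon/2}+o(1).\tag{11}$$

*Step 2: locating the threshold.* For $q\in\{k,k+1,k+2\}$, let configuration $q$ have $p_1=\cdots=p_q=0$ and true nulls otherwise. Build all configurations from the same $X_1,\ldots,X_m$, with $X_0=x$. There is only one group, so subscripts now denote configurations.

Let $R_q(x)$ be the number of rejections and $N_q(x)$ the number of p-values above $\lambda$. The threshold is
$$T_q(x)=\frac{\alpha A_q(x)R_q(x)}{m-q+1},\qquad\text{where }A_q(x)=\frac{(m-q+1)(1-\lambda)}{N_q(x)+1}\le m.$$
Both $A_q$ and $R_q$ are non-decreasing in $x$, and $EA_q(x)=W(x)+O(m^{-2})$ by (8).

Fix $\delta>0$ with $(1+\delta)\alpha^{\epsilon/2}<1-2\delta$. Let $\mathcal E_q$ be the event that
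$$|A_q(x)-1|\le\delta\quad\text{and}\quad R_q(x)\le3k/(\alpha\delta)\qquad\text{for all }|x|\le a.$$
By monotonicity, only $x=\pm a$ need be checked. Since $W(\pm a)\to1$, the first condition fails with probability $O(e^{-cm})$, for some $c>0$, by Hoeffding's inequality.

Suppose the first condition holds and $R_q(a)=n>3k/(\alpha\delta)$. Then at least $n-q\ge(1-\delta)n$ null p-values are at most $t=\alpha(1+\delta)n/(m-q+1)$, and $t\ge s$. For each fixed $n$, the number of null p-values at most $t$ is binomial, with mean at most $(1-2\delta)n$ by (11). Chernoff's bound, summed over $n$, gives
$$\Pr(\mathcal E_q^c)=O(e^{-c'k})=O(m^{-3})$$
for some $c'>0$, since $k\ge m^\epsilon$. On $\mathcal E_q$ we have $R_q(x)\asymp k$, so $T_q(x)\asymp s$ and $T_q(x)<\lambda$.

*Step 3: leaving one out.* Let $q\in\{k,k+1\}$. If configuration $q$ rejects $H_{q+1}$, then $p_{q+1}\le T_q\le T_{q+1}$. Conversely, suppose $p_{q+1}\le T_{q+1}<\lambda$. Then configurations $q$ and $q+1$ have the same weight, and the same counts at all thresholds from $T_{q+1}$ upwards. So $R_q=R_{q+1}$, and $H_{q+1}$ is rejected.

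Configuration $q+1$ does not involve $X_{q+1}$, and the $m-q$ true nulls of configuration $q$ are exchangeable. Therefore
$$D_q(x)=\alpha E\left[A_{q+1}(x)\,r_{T_{q+1}(x)}(x);\ \mathcal E_{q+1}\right]+O(m^{-2}).\tag{12}$$

*Step 4: how the threshold moves with $x$.* Recall that $m^{-2}\le\rho^2$. By (2), (9) and (12) with $q=k+1$,
$$D_{k+1}(x)=\alpha+O(\theta(1+|x|)).$$
Write $A,R,T,\mathcal E$ for the objects of configuration $k+1$. All its zero p-values are rejected, so also $D_{k+1}(x)=1-E[(k+1)/R(x)]$. Because $R$ and $A$ are monotone in $x$,
$$E\left|\frac{k+1}{R(x)}-\frac{k+1}{R(0)}\right|=|D_{k+1}(x)-D_{k+1}(0)|=O(\theta(1+|x|)),$$
$$E|A(x)-A(0)|=|EA(x)-EA(0)|=O(\sqrt\rho\,(1+|x|)).$$
On $\mathcal E$, both $A$ and $(k+1)/R$ lie between positive constants. Hence
$$E\left[|\log T(x)-\log T(0)|;\ \mathcal E\right]=O(\theta(1+|x|)).$$

Put $\Psi(x)=r_s(x)E[A(x)\psi(T(x));\mathcal E]$. The last two displays and (9) give
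$$\Psi(x)-\Psi(0)=O(\theta(1+|x|)/z)=O(\sqrt\rho\,(1+|x|)).$$
Finally, (10) and (12) with $q=k$ give
$$D_k(x)=\alpha W(x)r_s(x)+\alpha\sqrt\rho\,x\Psi(x)+O(\rho(1+x^2)).$$
The lemma follows with $\beta=\alpha\sqrt\rho\,\Psi(0)$. ∎

## 4 Proof of Theorem 2

Put $\Lambda=-\log S$ and $\omega(u)=\sup_y\{\Lambda(y+u)-\Lambda(y)\}$ for $u\ge0$. Note that $\omega(u)\ge\Lambda(u)-\log2$, and that $\rho=1/5$ corresponds to $\sigma=1/2$. Lemma 4 in Section 4.1 shows that, if $C^*<\infty$, then $\omega$ is finite and
$$\omega(\sigma x)+\Lambda(\sigma x)\le\Lambda(x)+O(1)\qquad\text{for }x\ge0.\tag{13}$$

*Part (i).* Suppose $\sigma>1/2$ and $C^*<\infty$. By (13), there is a constant $c$ such that $\Lambda(2x)-c\ge2\{\Lambda(x)-c\}$ for $x\ge0$. Since $\Lambda$ is unbounded, iteration shows that
$$d=\limsup_{x\to\infty}\Lambda(x)/x>0.$$
For $u>0$, the inequality $\Lambda(x)\le\Lambda(0)+\lceil x/u\rceil\omega(u)$ gives $du\le\omega(u)<\infty$. Dividing (13) by $x$ and taking upper limits yields $2\sigma d\le d$, a contradiction.

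*Part (ii).* The hazard rate $\Lambda'=f/S$ is non-decreasing with limit $\eta$, so $\omega(u)=\eta u$. If $\eta=\infty$, Lemma 4 gives $C^*=\infty$. By (i), it remains to treat $\eta<\infty$ and $\sigma\le1/2$.

In this case $\Lambda(x)\sim\eta x$, so $Ee^{\eta\sigma|X_0|}<\infty$. The ratio $S(y-u)/S(y)$ is at most $e^{\eta|u|}$ and tends to $e^{\eta u}$ as $y\to\infty$. By dominated convergence, as $t\downarrow0$,
$$r_t(x)=\frac{S(y_t-\sigma x)}{ES(y_t-\sigma X_0)}\longrightarrow r_0(x):=\frac{e^{\eta\sigma x}}{Ee^{\eta\sigma X_0}}.$$
Let $I=E[W(X_0)r_0(X_0)]$. Letting $s\downarrow0$ in Lemma 3 and using Fatou's lemma gives $\liminf_{\alpha\downarrow0}B^*/\alpha\ge I$.

Conversely, $r_0/r_t$ is non-decreasing because $\Lambda'\le\eta$. So the density $r_0f$ stochastically dominates $r_tf$, and $E_tW(X_0)\le I$ for all $t\le1$. Lemma 1 with $v=1$ then gives $B^*\le\alpha I$. Hence $C^*=\lim_{\alpha\downarrow0}B^*/\alpha=I$.

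As $x\to\infty$, $e^{\eta\sigma x}W(x)=e^{(2\sigma\eta+o(1))x}$, so $I<\infty$ when $\sigma<1/2$. When $\sigma=1/2$, there is $c>0$ such that, for $x\ge0$,
$$W(x)\ge c/S(x/2),\qquad f(x)\ge cS(x)\ge cS(x/2)e^{-\eta x/2}.$$
Then $e^{\eta x/2}W(x)f(x)\ge c^2$, and $I=\infty$.

*Part (iii).* The inequality $|y+u|^\gamma\le|y|^\gamma+u^\gamma$ gives $S(y)\le e^{u^\gamma}S(y+u)$, so $\omega(u)\le u^\gamma$. Since $\Lambda(u)\sim u^\gamma$, also $\omega(u)\sim u^\gamma$. Thus (13) fails if $2\sigma^\gamma>1$, that is, if $\rho>\rho_\gamma$.

For the other direction, $t=ES(y_t-\sigma X_0)\ge S(y_t)/2$, which gives $r_t(x)\le2e^{(\sigma x^+)^\gamma}$. Also $W(x)=e^{(1+o(1))(\sigma x)^\gamma}$ as $x\to\infty$. So the first bound in Lemma 1 is a finite multiple of $\alpha$ if $2\sigma^\gamma<1$. ∎

### 4.1 Bounding the FDR from below at small levels

**Lemma 3.** *For every $f$ of Section 2 and every $s>0$,*
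$$\liminf_{\alpha\downarrow0}\frac{B^*}{\alpha}\ge\frac1sE\left[F_{X_0}(sW(X_0))\right]=E\left[W(X_0)\,r_{sW(X_0)}(X_0)\right].$$

*Proof.* Take one group with $n$ true nulls and $k=\lceil ns/\alpha\rceil$ zero p-values. Condition on $X_0=x$ and let $n\to\infty$. Since $R\ge k$, the threshold (1) is at least $\alpha(1-\lambda)k/(N_1+1)$, which tends to $sW(x)$ almost surely. By the Glivenko–Cantelli theorem, $\liminf V/n\ge F_x(sW(x))$.

Since $V/R\ge V/(n+k)$, Fatou's lemma gives
$$B^*\ge\frac{\alpha}{\alpha+s}E[F_{X_0}(sW(X_0))].$$
Divide by $\alpha$ and let $\alpha\downarrow0$. ∎

**Lemma 4.** *If $C^*<\infty$, then $\omega$ is finite and (13) holds.*

*Proof.* Fix $t\in(0,1)$ and $x\in\mathbb R$, and apply Lemma 3 with $s=t/W(x)$. Since $W$ increases,
$$S(x)S(y_t-\sigma x)\le\Pr(Y\ge z_t,\,X_0\ge x)\le E[F_{X_0}(sW(X_0))]\le\frac{C^*t}{W(x)}.\tag{14}$$
Choose $x_1\ge0$ with $W(x_1)\ge2C^*$. Then (14) at $x_1$ gives
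$$t\le2\Pr(Y\ge z_t,\,X_0<x_1)\le2S(y_t-\sigma x_1).$$
Substitute this into the right side of (14). As $y_t$ ranges over $\mathbb R$, we get, for all $x$ and $y$,
$$S(x)S(y-\sigma x)\le\frac{2C^*}{1-\lambda}\,S(y-\sigma x_1)\,S(\sigma x-y_\lambda).$$
Taking logarithms and then the supremum over $y$ yields, for $x\ge x_1$,
$$\omega(\sigma(x-x_1))+\Lambda(\sigma x-y_\lambda)\le\Lambda(x)+\log\frac{2C^*}{1-\lambda}.$$
So $\omega$ is finite. It is also non-decreasing and subadditive. Removing the shifts $\sigma x_1$ and $y_\lambda$ therefore raises the left side by at most $\omega(\sigma x_1)+\omega(|y_\lambda|)$. This proves (13) for $x\ge x_1$, and its left side is bounded on $[0,x_1]$. ∎
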